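\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\newcommand\ld{\mathsf{ld}}
\newcommand\cv{\mathrel{\downarrow}}
\newcommand\cS{\mathbf{S}}
\newcommand\sU{\mathsf{U}}\newcommand\sV{\mathsf{V}}\newcommand\sP{\mathsf{P}}
\newcommand\sI{\mathsf{I}}\newcommand\sE{\mathsf{E}}\newcommand\sR{\mathsf{R}}
\newcommand\sa{\mathsf{a}}\newcommand\sbb{\mathsf{b}}
\newcommand\Ms{\mathcal{M}}
\newcommand\code[1]{\overline{#1}}
\newcommand\sub{\mathrel{\triangleright}}

\begin{document}
\title{Normalization in Non-Erasing Sole Combinatory Calculus Becomes
Undecidable at Arity Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Undecidability in Non-Erasing Sole Combinatory Calculus}
\institute{}
\maketitle

\begin{abstract}
Terms built from the combinator $\cS$ alone have a decidable normalization
problem, and a tree automaton recognizes the normalizing ones. We construct
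another non-erasing combinator with a rule $Zxyz\to e$, where $e$ contains only
$x$, $y$ and $z$, whose normalization problem is $\Sigma^0_1$-complete. The arity
is optimal, since the problem is decidable for every non-erasing combinator of
arity at most two. We also show that, given a non-erasing combinator of arity
five, it is undecidable whether its termination can be disproved by a tree
automaton in the sense of Nakano and Iwami, and that termination itself is
$\Pi^0_2$-complete at this arity.
\end{abstract}

\section{Introduction}

A (proper) combinator of arity $n$ is given by a rule $Zx_1\dots x_n\to e$ in which
$e$ is an applicative combination of $x_1,\dots,x_n$. It is non-erasing if all these
variables occur in $e$. Two combinators, $\cS$ and $\mathbf{K}$, can express all
others, whereas by Craig's theorem a single one cannot~\cite{Bellot}. The known
one-element bases, such as Fokker's~\cite{Fokker}, are not proper.

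The terms built from one combinator form a \emph{sole combinatory calculus}.
Several such calculi have turned out to be tractable. Those of $\mathbf{B}$ and
$\mathbf{J}$ are terminating~\cite{IN,PS}. That of $\cS xyz\to xz(yz)$ is not, but
Waldmann~\cite{Waldmann} showed that its normalizing terms form a decidable, and
even recognizable, set. Sun~\cite{Sun} recently showed that its word problem is
decidable too. Endrullis, de Vrijer and Waldmann~\cite{EVW} gave a method for
finding an automaton for the normalizing terms of a non-erasing orthogonal
system when one exists. Nakano and Iwami~\cite{NI}, building on Endrullis and
Zantema~\cite{EZ}, examined ten non-erasing combinators of arities three to five.
For eight of them they found a tree automaton that disproves termination, called
a TDA-S. For the other two, $\cS_3$ and $\cS_4$ of arity five, they showed that no
TDA-S has at most nine states.

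This paper asks whether these successes are due to the form of the rules, that
is, whether a non-erasing combinator of small arity can always be analyzed by
finite means. We show that it cannot, already at the arity of $\cS$.

\begin{theorem}\label{thm:three}
There is a non-erasing combinator $Z$ of arity three such that the set of
$Z$-terms having a normal form is $\Sigma^0_1$-complete. For every non-erasing
combinator of arity at most two, this set is decidable.
\end{theorem}

The second result concerns the search for automata, at the arity of $\cS_3$ and
$\cS_4$.

\begin{theorem}\label{thm:five}
For non-erasing combinators of arity five, given by their rules, the existence of
a TDA-S is $\Sigma^0_1$-complete and termination is $\Pi^0_2$-complete. Hence no
computable function of the rule bounds the number of states of a smallest TDA-S,
and infinitely many of these combinators are non-terminating but have no TDA-S.
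\end{theorem}

For general term rewriting, termination is $\Pi^0_2$-complete~\cite{EGSZ}, and
Dauchet~\cite{Dauchet} simulated Turing machines by one left-linear
non-overlapping rule. General rules may inspect their arguments and create
function symbols. The rule of a non-erasing combinator cannot inspect an argument,
discard one, or mention a constant. Moreover, at arity three, it can apply a
variable to at most two arguments, since otherwise no redex has a normal form.

Our constructions rest on two ideas. First, we make every redex that normalizes
return a term that absorbs further arguments. Only the convergence of subterms
then matters, and an unwanted subcomputation is as good as erased once it
converges. Second, we do without conditionals. The right-hand side starts all
instructions of a machine side by side, each preceded by a test that runs in
lockstep with the data. Every wrong guess falls out of step and converges.

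\section{Preliminaries}

Let $Z$ be a non-erasing combinator with the rule $Zx_1\dots x_n\to e$. Application
associates to the left. A \emph{$Z$-term} is built from $Z$ by application, so it
has the form $Zt_1\dots t_k$; the number $k$ is its \emph{left depth}, written $\ld$.
A \emph{value} is a $Z$-term in normal form, which means that $k<n$ and all $t_i$
are values. We call $Z$ \emph{terminating} if no $Z$-term has an infinite reduction.
Admitting variables changes nothing, since they can be replaced by $Z$. The rule
is an orthogonal term rewriting system, so Church's theorem applies.

\begin{lemma}[{Church; see \cite[Section 4.8]{Terese}}]
In a non-erasing orthogonal term rewriting system, a term that has a normal form
has no infinite reduction.
\end{lemma}

We may therefore use leftmost-innermost reduction throughout. For values $f$ and
$c$, we write $f\cv c$ if $fc$ has a normal form, and $f\cdot c$ for that normal form.
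If $\ld(f)<n-1$, then $f\cdot c=fc$. Otherwise $fc$ is a \emph{call}, which
\emph{converges} if $f\cv c$ and \emph{diverges} if not. A call is evaluated by
contracting it and computing the values of the instantiated subterms of $e$ from
the inside out. The calls met at the application nodes of $e$ are its
\emph{subcalls}. As in the dependency pair method~\cite{AG}, we use three facts.
Every subcall of a convergent call converges in fewer steps. Every divergent call
has a divergent subcall. Finally, $Z$ is terminating if and only if all calls
converge.

For a bottom-up tree automaton $A$, let $\mathcal{L}(A,q)$ be the set of $Z$-terms
that can reach the state $q$, and let $\mathcal{L}(A)$ be the accepted set. Suppose
that $\mathcal{L}(A)$ is non-empty and contains no normal form. Following~\cite{NI},
$A$ is a \emph{TDA} if every $\mathcal{L}(A,q)$ is closed under reduction. It is a
\emph{TDA-S} if its only final state is a sink and every innermost step from a
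term of $\mathcal{L}(A,q)$ leads into $\mathcal{L}(A,q)\cup\mathcal{L}(A)$. Here a
state is a sink if every pair of states containing it has a transition to it and
to no other state. In both cases every accepted term has an infinite reduction.

\section{Swap machines}

Both constructions simulate the following kind of two-stack machine.

\begin{definition}
A \emph{swap machine} consists of finite sets $Q$ and $\Gamma$ and a non-empty
partial function $\delta:Q\times\Gamma\to Q\times\Gamma^*$, whose entries are called
\emph{instructions}. Its configurations are the triples in
$Q\times\Gamma^*\times\Gamma^*$, and its steps are
\[ (q,\,au,\,v)\vdash(q',\,\gamma v,\,u)\qquad\text{if }\delta(q,a)=(q',\gamma). \]
It is \emph{mortal} if the run from every configuration is finite.
\end{definition}

The next lemma transfers standard facts about counter machines. The clocked loop
in its proof is in the style of Kurtz and Simon~\cite{KS}.

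\begin{lemma}\label{lem:machine}
\begin{enumerate}
\item For some swap machine, the set of configurations with a finite run is
$\Sigma^0_1$-complete.
\item From a program $\varphi$ one can compute a swap machine that is mortal if and
only if $\varphi$ halts on all inputs.
\item From $\varphi$ one can compute a swap machine that has a periodic run if
$\varphi$ halts on $0$, and is mortal otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
We first consider counter machines, for which (1) is due to
Minsky~\cite{Minsky}. For (2), take counters $i$, $m$ and some work counters, and
repeat the following: clear the work counters, copy $i$ and $m$, and simulate
$\varphi$ on $i$ while counting down the copy of $m$; stop if $\varphi$ has halted, and
otherwise increment $m$. From any configuration this machine stops or reaches the
start of the loop. From there its run is finite exactly when $\varphi$ halts on $i$.
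For (3), simulate $\varphi$ on $0$ instead, repeat with the same $m$ if it has halted,
and stop otherwise.

Minsky's reduction to two counters stores the counters as exponents of primes in
the first counter. It replaces each instruction by a block of counting-down
loops, which is left in finite time from any configuration, with the second
counter zero. We let the machine stop if a block is entered with the first
counter zero. Every positive integer encodes a tuple of exponents, so the
reduction preserves and reflects mortality. It also preserves periodicity.

Finally, let $\Gamma=\{0,1\}$. Two steps
$(q,au,v)\vdash(q_1,0v,u)\vdash(q',\gamma u,v)$, where $q_1$ remembers $q$ and $a$,
replace the top symbol of the first stack by a word. Replacing $a$ by $0a$ and
then making a step that pushes nothing exchanges the stacks. Thus each counter
instruction takes a bounded number of steps on the stacks $1^c0$ and $1^d0$.
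Conversely, any infinite run reaches the beginning of such a group of steps.
From then on, the numbers of leading $1$s follow an infinite run of the
two-counter machine.\qed
\end{proof}

From now on we rename symbols and states as numbers. For some even $B$, the
symbols are positive even numbers below $B$ and the states are positive multiples
of $B$. Thus $q+a$ determines both $q$ and $a$.

\section{Normalization of sole combinatory calculus}

This section proves Theorem~\ref{thm:three}. We first treat the small arities.
We then define the combinator of arity three, show that it executes a game on
pairs of words, and program a swap machine in that game.

\subsection{Combinators of arity at most two}

\begin{lemma}\label{lem:two}
For every non-erasing combinator $Z$ of arity $n\le2$, it is decidable whether a
$Z$-term has a normal form.
\end{lemma}
\begin{proof}
If $e$ applies a variable to $n$ or more arguments, every contraction leaves a
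redex, so only the normal forms normalize. If no variable occurs twice in $e$,
every step shortens the term. In the remaining case the rule is
$Zxy\to v_1(v_2(\cdots v_m))$ with $m\ge3$ and $v_i\in\{x,y\}$.

Identify $k\in\mathbb{N}$ with the value $Z(Z(\cdots Z))$ having $k+1$ leaves. Then
$0\cdot b=b+1$, and for $a\ge1$ we obtain $a\cdot b$ by evaluating $e$ at $x=a-1$ and
$y=b$. No step decreases the number of leaves, so $a\cdot b>a+b$ whenever it is
defined. It suffices to decide $a\cv b$ for all but finitely many pairs with
$a\ge1$. If $y$ is never applied in $e$, then $a\cv b$ always holds, by induction on
$a$. Otherwise let $yu$ be the outermost application of $y$.

Suppose that $u\ne x$. For $a,b\ge1$, the evaluation of $a\cdot b$ needs $b\cdot b'$
with $b'\ge1$, so all these calls diverge. If $e$ has a subterm $xu'$ with $u'\ne y$,
then for $a\ge2$ the evaluation of $a\cdot0$ needs $(a-1)\cdot b'$ with $b'\ge1$, and
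diverges. If not, its only possible subcall is $(a-1)\,0$, so $a\cv0$ for all $a$.

Suppose that $u=x$, so that $e=x(\cdots(x(yx)))$. For $a\ge2$, the evaluation of
$a\cdot b$ needs $(a-1)\cdot b'$ with $b'=b\cdot(a-1)\ge2$, and that of $1\cdot b$ needs
$b\cdot0$. Hence all calls with $a\ge2$ or $b\ge2$ diverge.\qed
\end{proof}

\subsection{A combinator of arity three}

Let $\Omega=\{\omega_1,\dots,\omega_k\}$, with $k\ge1$, be a set of non-empty words over
the letters $\sI$, $\sE$ and $\sR$ (idle, emit and receive). It will be chosen in
Section~\ref{sec:sim}. The rule is given in Fig.~\ref{fig:three}, where all names
abbreviate terms over $x$, $y$ and $z$. For a word $\omega$, the term $\hat\omega(u)$ is
obtained by nesting its letters, with the first letter outermost.

\begin{figure}[t]
\begin{gather*}
Z\,x\,y\,z\;\to\;x\,x\,(x\,W)\\[1ex]
W=x\,C_0\,(x\,C_1\,(\cdots(x\,C_{k-1}\,C_k)\cdots))\qquad
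C_0=C(z)\qquad C_i=C(\hat\omega_i(N))\\
O=x\,x\,(x\,x)\qquad N=x\,z\,(y\,O)\qquad C(u)=x\,O\,(x\,(y\,(x\,u)))\\
\hat\sU(u)=x\,(x\,u)\,O\qquad \hat\sV(u)=x\,(x\,(x\,u))\,O\qquad
\hat\sP(u)=x\,(x\,x)\,(x\,u)\\
\hat\sI(u)=\hat\sU(\hat\sP(u))\qquad \hat\sE(u)=\hat\sU(\hat\sV(u))\qquad
\hat\sR(u)=\hat\sP(u)
\end{gather*}
\caption{The combinator of arity three}\label{fig:three}
\end{figure}

A value is $Z$, a \emph{stem} $\sigma a=Za$, or a \emph{fork} $[a,b]=Zab$; these names
come from Jay's tree calculus~\cite{Jay}. We have $Z\cdot c=\sigma c$ and
$\sigma a\cdot c=[a,c]$, while $[a,b]\,c$ is a call with $x=a$, $y=b$ and $z=c$. Let
\[ H=\{[Z,\sigma v]\mid v\text{ is a value}\}. \]

\begin{lemma}\label{lem:absorb}
We have $h\cv c$ for all $h\in H$ and all values $c$. The value of every convergent
call is in $H$.
\end{lemma}
\begin{proof}
In the right-hand side, $x$ has at most two arguments, $y$ has one, and $z$ has
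none. It is thus a value when $x=Z$ and $y$ is not a fork, which gives the first
statement. For the second, use induction on the number of steps. If $x=Z$, the
value of $xx(xW)$ is visibly in $H$. Otherwise the value of $xx$ is a fork, directly
or by induction, so the result is the value of a subcall.\qed
\end{proof}

For forks $f$ and $g$, write $f\equiv g$ if $f\cv c\Leftrightarrow g\cv c$ for all values $c$.
The proof of the next lemma is a simple case of Howe's method~\cite{Howe}.

\begin{lemma}\label{lem:replace}
If $f\equiv g$, then replacing $f$ by $g$ anywhere in the two values of a call does
not affect its convergence.
\end{lemma}
\begin{proof}
Define $\preceq$ inductively: $Z\preceq Z$; $\sigma a\preceq\sigma a'$ if $a\preceq a'$; and
$[a,b]\preceq g$ if $a\preceq a'$, $b\preceq b'$ and $[a',b']\equiv g$. This relation is
reflexive, contains $\equiv$, and is preserved by forming stems and forks. We claim
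that if $d\preceq d'$, $c\preceq c'$ and $d\cv c$, then $d'\cv c'$ and
$d\cdot c\preceq d'\cdot c'$.

We use induction on the number of steps for $d\cdot c$. The claim is immediate if
$d$ is not a fork. Let $d=[a,b]$, with $a\preceq a'$, $b\preceq b'$ and $[a',b']\equiv d'$.
Applying the induction hypothesis at each application node of the right-hand side
gives $[a',b']\cv c'$, hence $d'\cv c'$. Both results are in $H$, and any two members
of $H$ are related by $\equiv$. This proves the claim, and the lemma follows since
$\equiv$ is symmetric.\qed
\end{proof}

We use this lemma without further mention. In particular, $h$ stands for an
arbitrary member of $H$ at each occurrence. Define the \emph{cells}
\[ \sU(t)=[\sigma t,h],\qquad \sV(t)=[\sigma\sigma t,h],\qquad \sP(t)=[\sigma Z,\sigma t]. \]
They are the values of $\hat\sU(t)$, $\hat\sV(t)$ and $\hat\sP(t)$ at $x=Z$. We put
$\sI(t)=\sU(\sP(t))$, $\sE(t)=\sU(\sV(t))$ and $\sR(t)=\sP(t)$, and define $\omega(t)$ by
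nesting, with $\varepsilon(t)=t$ for the empty word.

\begin{table}[t]\centering
\caption{Values $v,v'$ of the arguments in all subterms where $x$ has two
arguments, at $x=\sigma p$, $y=b$ and $z=c$}\label{tab:calls}
\begin{tabular}{l@{\qquad}l@{\qquad}l}\hline
subterm & $v$ & $v'$\\\hline
$N$ & $c$ & $b\cdot h$\\
$C_i$ & $h$ & $[p,\,b\cdot[p,c]]$ for $i=0$;\quad $[p,\,b\cdot[p,h]]$ for $i>0$\\\hline
$xx(xW)$ & $\sigma p$ & $[p,h]$\\
$O$ & $\sigma p$ & $[p,\sigma p]$\\
$\hat\sU(u)$ & $[p,h]$ & $h$\\
$\hat\sV(u)$ & $[p,[p,h]]$ & $h$\\
$\hat\sP(u)$ & $[p,\sigma p]$ & $[p,h]$\\
$x\,C_i\,(\cdots)$ in $W$ & $h$ & $h$\\\hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:unfold}
Let $b$, $c$ and $p$ be values.
\begin{enumerate}
\item If $b$ is not a fork, then $[Z,b]\cv c$. If $b$ is a fork, then $[Z,b]\cv c$ if and
only if $b\cv h$, $b\cv\sigma c$, and $b\cv\sigma\omega([c,h])$ for all $\omega\in\Omega$.
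\item If $a$ is a fork, then $[a,b]\cv c$ if and only if $a\cv a$, $a\cv h$, $a\cv c$,
$b\cv h$ and $a\cv(b\cdot h)$.
\item $[\sigma p,b]\cv c$ if and only if $b\cv h$, $b\cv[p,h]$, $b\cv[p,c]$, and
$[p,v]\cv v'$ for every row of Table~\ref{tab:calls}.
\end{enumerate}
\end{lemma}
\begin{proof}
We list the subcalls, using Lemma~\ref{lem:absorb} for their values.

(1) At $x=Z$, only $yO$, $y(xz)$ and $y(x\,\hat\omega(N))$ can be calls. If $b$ is a
fork, then $O$ has a value in $H$ and $N$ has the value $[c,h]$.

(2) Every subterm $xu$ is a call, and its value absorbs a second argument. Here
$u$ is $x$, or $z$, or an application headed by $x$, or $y(xu')$. Its value is
accordingly $a$, $c$, $h$ or $b\cdot h$. Every argument of $y$ has a value in $H$.

(3) A subterm $xu$ has the value $[p,v]$, where $v$ is the value of $u$. A subterm
$xuu'$ is a call and has a value in $H$. The term $W$ is of the latter form, and so
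is every term to which $\hat\sU$, $\hat\sV$ or $\hat\sP$ is applied in the rule. This
gives the three arguments of $y$ and the table.\qed
\end{proof}

\subsection{Behavior of the cells}

Most subcalls in Lemma~\ref{lem:unfold} are side effects of using $x$ in place of
the constant $Z$. We show that they converge for the values we need. A fork $t$ is
\emph{tame} if $t\cv h$, and \emph{good} if it is tame and $t\cv t$. The members of $H$
are good.

\begin{lemma}\label{lem:cells}
Let $t$ be good and let $c$ be a tame fork.
\begin{enumerate}
\item $[t,c]\equiv t$ and $[t,\sigma t]\equiv t$.
\item $\sP(t)$ is good, and $\sP(t)\cv\sigma d$ for every value $d$. Moreover,
$\sP(t)\cv c$ if and only if $c\cv\sigma\omega(t)$ for all
$\omega\in\Omega\cup\{\varepsilon\}$.
\item $\sU(t)$ is good, and $\sU(t)\cv c$. For good $d$, we have $\sU(t)\cv\sigma d$ if and
only if $t\cv d$.
\item If $t=\sU(t')$ with $t'$ good, then $\sV(t)$ is good, and $\sV(t)\cv c$ if and only
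if $c\cv t$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Apply Lemma~\ref{lem:unfold}(2). Since $t$ is good and $c\cdot h\in H$, the
conditions for $[t,c]\cv d$ reduce to $t\cv d$. In particular $[t,h]\equiv t$. Since
$\sigma t\cdot h=[t,h]$, the same holds for $[t,\sigma t]$.

(2) Apply Lemma~\ref{lem:unfold}(3) with $p=Z$ and $b=\sigma t$. The three conditions
on $b$ hold because $b$ is not a fork. By Lemma~\ref{lem:unfold}(1), $[Z,v]$
converges on all arguments if $v$ does so. Starting from $\sigma Z$ and $h$, this
covers every row except $N$. Row $N$ asks for $[Z,d']\cv[t,h]$, where $d'$ is the
argument of $\sP(t)$. This holds if $d'$ is a stem. For $d'=c$ it is the stated
condition, by Lemma~\ref{lem:unfold}(1) and (1). Taking $c=h$ shows that $\sP(t)$ is
tame. Taking $c=\sP(t)$ then shows that it is good, as it converges on all stems.

(3) Apply Lemma~\ref{lem:unfold}(3) with $p=t$. In each of the last six rows, (1)
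gives $[t,v]\equiv t$, and either $v'\in H$ or $v'\equiv t$. Hence these rows converge,
whatever the values of $y$ and $z$ are. If $b$ is a fork satisfying the three
conditions, the rows $C_i$ have $v'=[t,h]$ and converge too. Thus, for a fork $b$ and
any value $d'$,
\begin{equation}\label{eq:U}
[\sigma t,b]\cv d'\iff b\cv h,\ \ b\cv t,\ \ b\cv[t,d']\ \text{ and }\ [t,d']\cv h.
\end{equation}
By (1), for every fork $b$ and every tame fork $c$ this becomes
\begin{equation}\label{eq:tame}
[\sigma t,b]\cv c\iff b\cv h\ \text{ and }\ b\cv t.
\end{equation}
With $b=h$ we get $\sU(t)\cv c$. Taking $c=h$ and then $c=\sU(t)$ shows that $\sU(t)$ is
good. By \eqref{eq:U}, $\sU(t)\cv\sigma d$ is equivalent to $[t,\sigma d]\cv h$. By
Lemma~\ref{lem:unfold}(2) this is equivalent to $t\cv[d,h]$, and $[d,h]\equiv d$ for
good $d$.

(4) Call a fork \emph{mute} if it converges on every tame fork. A mute fork is tame
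and converges on $t$. Hence, by \eqref{eq:tame}, $[\sigma t,b]$ is mute whenever $b$ is.
The fork $h$ is mute, and so is $t$ by (3). Therefore $\sU(t)$, $[\sigma t,\sU(t)]$ and
$[\sigma t,t]$ are mute.

Next we show that $[\sigma t,\sigma\sigma t]$ is mute. Apply Lemma~\ref{lem:unfold}(3)
with $p=t$, $b=\sigma\sigma t$ and a tame argument $c$. The conditions on $b$ are trivial,
and the last six rows were treated in (3). Row $N$ asks for $[t,c]\cv\sU(t)$, which
holds since $[t,c]\equiv t$ is mute. In the rows $C_i$ we have
$v'\equiv[t,[\sigma t,t]]\equiv t$ by (1), so they converge as well.

Finally, apply Lemma~\ref{lem:unfold}(3) to $\sV(t)\,c$, with $p=\sigma t$ and $b=h$. In
every row except $N$, the value $v$ is $\sigma\sigma t$ or one of the mute forks $h$,
$\sU(t)$, $[\sigma t,\sU(t)]$, $[\sigma t,\sigma\sigma t]$, and $v'$ is one of these four forks.
So $[\sigma t,v]$ is mute and $v'$ is tame, and the row converges. Row $N$ asks for
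$[\sigma t,c]\cv h$, which by \eqref{eq:tame} means $c\cv t$. Taking $c=h$ shows that
$\sV(t)$ is tame. It is good because
$\sV(t)\cv\sV(t)\Leftrightarrow\sV(t)\cv t\Leftrightarrow t\cv t$.\qed
\end{proof}

A word over $\{\sI,\sE,\sR\}$ is \emph{admissible} if every $\sE$ in it is followed by
$\sI$ or $\sE$. Assume that all words of $\Omega$ are admissible. A \emph{position} is a
pair of admissible words with a sign, and the \emph{moves} are
\begin{equation}\label{eq:moves}
\begin{gathered}
(\sI X,Y)^+\Rightarrow(Y,\omega X)^+,\qquad (\sE X,Y)^+\Rightarrow(Y,X)^-,\\
(\sR X,Y)^-\Rightarrow(Y,\omega X)^+,
\end{gathered}
\end{equation}
where any $\omega\in\Omega\cup\{\varepsilon\}$ may be \emph{pushed}. The call of $(X,Y)^+$ is
$X(h)\,(\sigma Y(h))$, and the call of $(X,Y)^-$ is $X(h)\,Y(h)$. Thus the sign records
whether the argument is a stem or a fork.

\begin{lemma}\label{lem:game}
The call of a position converges if and only if no infinite sequence of moves
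starts there.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:cells} and induction, $X(h)$ is good for every admissible $X$;
admissibility supplies the hypothesis of part (4). Let $t=X(h)$ and $d=Y(h)$. The
same lemma gives
\begin{align*}
\sI(t)\cv\sigma d\iff\sR(t)\cv d&\iff d\cv\sigma\omega(t)
 \text{ for all }\omega\in\Omega\cup\{\varepsilon\},\\
\sE(t)\cv\sigma d&\iff d\cv t,
\end{align*}
where $\sE X$ is assumed admissible. It also shows that $\sI(t)\cv d$, $\sE(t)\cv d$ and
$\sR(t)\cv\sigma d$. Since $h$ converges on everything, the call of a position
converges exactly when the calls of all its successors do. Well-founded induction
gives the `if'-part.

For the `only if'-part we follow actual subcalls, because $\equiv$ does not preserve
the number of steps. Write $\sub$ for the passage from a convergent call to a
subcall. For forks $t$ and $d$, the proof of Lemma~\ref{lem:unfold} gives
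\begin{gather*}
[t,h]\,c\sub t\,c,\qquad
\sU(t)\,(\sigma d)\sub[t,\sigma d]\,h\sub t\,[d,h],\qquad
\sV(t)\,d\sub[\sigma t,d]\,h\sub d\,[t,h],\\
\sP(t)\,d\sub[Z,d]\,[t,h]\sub d\,(\sigma t')\qquad
\text{for } t'=[t,h]\text{ and for }t'=\omega([[t,h],h]),\ \omega\in\Omega.
\end{gather*}
A \emph{variant} of the call of a position is obtained by wrapping any of the nested
cells of its two words, or their final $h$, in any number of layers $[\,\cdot\,,h]$.
By the display, if a variant for a position converges, then for each move some
variant for the next position converges in fewer steps. This excludes an infinite
sequence of moves.\qed
\end{proof}

\subsection{Simulating a swap machine}\label{sec:sim}

Fix a swap machine. Encode a symbol by $\code a=\sI^a\sR\sI$ and a word by
concatenation. Let $\Omega$ consist of the admissible words
\[ \sR\sR\;\sI^{q+a-1}\;\sE\sI\;\sE\sE\;\sI^{q'}\,\code\gamma
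\qquad\text{for }\delta(q,a)=(q',\gamma). \]
A configuration is represented by the position
\[ \pi(q,u,v)=(\sI\,\code v,\ \sE\sE\,\sI^q\,\code u)^+. \]
The pair $\sE\sE$ permits the other side to push an instruction, and
$\sI^{q+a-1}\sE$ tests whether it was the right one.

\begin{lemma}\label{lem:sim}
An infinite sequence of moves starts at $\pi(q,u,v)$ if and only if the run from
$(q,u,v)$ is infinite.
\end{lemma}
\begin{proof}
Call a position \emph{live} if an infinite sequence of moves starts there. If
$(Y,\sR X)^+$ is live, then $Y$ begins with $\sE$, since an $\sI$ would lead to a
position $(\sR X,Y')^+$, which has no move. Now suppose that $(Y,\omega X)^+$ is live with
$\omega\in\Omega$. Then $Y=\sE Y'$. After two moves we are at some $(Y',X')^+$ in which $X'$
again begins with $\sR$, whatever is pushed. Hence $Y$ begins with $\sE\sE$. So in an
infinite sequence, a non-empty word can be pushed only when the other word begins
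with $\sE\sE$.

The first move from $\pi(q,u,v)$ leads to $(\sE\sE\sI^q\code u,\ \omega\code v)^+$. If
$\omega=\varepsilon$, there is only one further move, because $\code v$ does not begin with
$\sR$. So let $\omega$ belong to the instruction $\delta(q_0,a_0)=(q',\gamma)$, and put
$m=q_0+a_0$. By the first paragraph, only $\varepsilon$ can be pushed in the moves
described below if the sequence is to be infinite. Four moves lead to
\[ (\sI^q\,\code u,\ \ \sI^{m-1}\,\sE\sI\,\sE\sE\,\sI^{q'}\code{\gamma v})^+. \]
The two sides now play $\sI$ in turn, and the $m$-th letter of the second side is
$\sE$, which must be answered by $\sR$. This is possible exactly when the first word
begins with $\sI^m\sR$. That means $u=au'$ and $q+a=m$, or equivalently
$(q,a)=(q_0,a_0)$. In this case the sequence continues with
\[ (\sR\sI\,\code{u'},\ \sI\,\sE\sE\,\sI^{q'}\code{\gamma v})^-\Rightarrow
(\sI\,\sE\sE\,\sI^{q'}\code{\gamma v},\ \sI\,\code{u'})^+\Rightarrow\pi(q',\gamma v,u'). \]
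Thus every step of the machine is realized by a non-empty sequence of moves.
Conversely, if $\pi(q,u,v)$ is live, then $(q,u,v)$ has a next configuration, whose
position is live.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:three}]
Take the machine of Lemma~\ref{lem:machine}(1). The rule in Fig.~\ref{fig:three} is
non-erasing. By Lemmas~\ref{lem:game} and~\ref{lem:sim}, the call of $\pi(q,u,v)$ has
a normal form if and only if the run from $(q,u,v)$ is finite. With $h=ZZ(ZZ)$,
this $Z$-term is computable from the configuration. Having a normal form is a
$\Sigma^0_1$ property. The second statement is Lemma~\ref{lem:two}.\qed
\end{proof}

\section{Limits of disproving termination by tree automata}

Theorem~\ref{thm:five} requires control over all $Z$-terms, including those that
encode no configuration. Two more arguments make this possible.

\subsection{A combinator of arity five}

Fix a swap machine. We now use words over $\{\sa,\sbb\}$ and the code
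$\code a=\sbb^a\sa$. Let $\omega_1,\dots,\omega_k$ be the words
\[ \sbb^{q+a+1}\,\sa\;\sbb^{q'}\,\code\gamma\qquad\text{for }\delta(q,a)=(q',\gamma). \]
The rule is given in Fig.~\ref{fig:five}; it is non-erasing. We write $\sa t=ZZt$ and
$\sbb t=ZZtZ$ for the values of $\hat\sa(t)$ and $\hat\sbb(t)$ at $g=Z$, and extend this
notation to words. In this section,
\[ H=\{ZZZZ(Zv)\mid v\text{ is a value}\}. \]

\begin{figure}[t]
\begin{gather*}
Z\,g\,x\,y\,z\,w\;\to\;
D\bigl(g\,D(u_0)\,(g\,D(u_1)\,(\cdots(g\,D(u_k)\,D(w))\cdots))\bigr)\\[1ex]
u_0=z\,x\,g\,g\qquad u_i=y\,g\,\hat\omega_i(x)\,g\quad(1\le i\le k)\\
D(u)=g\,g\,g\,g\,(g\,u)\qquad \hat\sa(u)=g\,g\,u\qquad \hat\sbb(u)=g\,g\,u\,g
\end{gather*}
\caption{The combinator of arity five}\label{fig:five}
\end{figure}

Lemma~\ref{lem:absorb} holds again. Indeed, at $g=x=y=Z$ and $z=Zv$ the right-hand
side is a value. Furthermore, the value of any $D(u)$, if it exists, is in $H$. This
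is visible for $g=Z$. Otherwise $D(u)$ has left depth at least five, so its value is
that of a subcall, and induction applies.

A \emph{chain} is an infinite sequence of divergent calls, each a subcall of the
previous one. A call is \emph{pure} if its first argument $g$ is $Z$.

\begin{lemma}\label{lem:pure}
All but finitely many calls of a chain are pure.
\end{lemma}
\begin{proof}
Assign a finite multiset $\Ms(v)$ of positive integers to each value $v$. It is empty
if $v=Z$ or $v\in H$. For any other $v=Zv_1\dots v_m$ it is the sum of the $\Ms(v_i)$,
together with one extra element $1+\max\Ms(v_1)$ if $v_1\ne Z$, where
$\max\emptyset=0$. If $v\ne Z$ and $vv'$ is a value, then
\begin{equation}\label{eq:sum}
\Ms(vv')\subseteq\Ms(v)\uplus\Ms(v').
\end{equation}

Let $fc$ and $f'c'$ be consecutive calls of the chain. We use the names of the
variables for their values, so $f=Zgxyz$. Neither $f$ nor $f'$ is in $H$. The call
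$f'c'$ arises in a subterm $v\,s_1\dots s_m$ of the right-hand side with
$v\in\{g,y,z\}$ and $m\le4$. It is the first call formed as the arguments are
supplied, because later ones have their left part in $H$. Hence $f'$ is $v$ applied
to the values of $s_1,\dots,s_j$ for some $j<m$. Since $\ld(f')=4$, we have $v\ne Z$.

By inspection of Fig.~\ref{fig:five}, each of $s_1,\dots,s_{m-1}$ is $g$, or some $D(u)$,
or $\hat\alpha(x)$ for a possibly empty word $\alpha$. At most one is of the last kind.
Call a multiset \emph{small} if all its elements occur in $\Ms(g)$. By induction on
$\alpha$, the multiset of the value of $\hat\alpha(x)$ is contained in $\Ms(x)$ plus a small
multiset. For $g=Z$ this follows from the definition. For $g\ne Z$, each layer either
has a value in $H$ or is covered by \eqref{eq:sum}. Using \eqref{eq:sum} once more,
\[ \Ms(f')\subseteq\Ms(x)\uplus\Ms(y)\uplus\Ms(z)\uplus\mathcal{N}
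\qquad\text{with }\mathcal{N}\text{ small}. \]
If $g=Z$, this gives $\Ms(f')\subseteq\Ms(f)$. If $g\ne Z$, the extra element of $\Ms(f)$
exceeds all elements of $\mathcal{N}$, so $\Ms(f')$ is smaller than $\Ms(f)$ in the
multiset order. This order is well founded~\cite{DM}.\qed
\end{proof}

Write $(x,y,z)$ for a pure call $ZZxyzw$. Its subcalls come from $u_0,\dots,u_k$.
When the head of $u_i$ has the form $\sa t$ or $\sbb t$, the first call formed in $u_i$ is
given by
\begin{equation}\label{eq:pure}
\begin{aligned}
(x,y,\sbb t)&\sub(t,Z,x),&\qquad (x,\sa t,z)&\sub(t,Z,\omega_ix),\\
(x,y,\sa t)&\sub(t,x,Z),& (x,\sbb t,z)&\sub(t,Z,Z).
\end{aligned}
\end{equation}
Here the call on the right is a subterm of the contractum of the call on the
left. The call $(t,Z,Z)$ has no subcall. In the other three cases, the fifth
argument of the new call is $Z$. Abbreviating $(Y,Z,X)$ by $\langle X,Y\rangle$, we get
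\begin{equation}\label{eq:pair}
\langle\sbb X,Y\rangle\Rightarrow\langle Y,X\rangle,\qquad
\langle\sa X,\sa Y\rangle\Rightarrow\langle\omega X,Y\rangle,
\end{equation}
where the second move takes two steps of \eqref{eq:pure} and $\omega$ is any $\omega_i$.
A \emph{round} is a sequence of moves ending with its first move of the second kind.
The possible rounds are
\begin{equation}\label{eq:round}
\langle\sbb^{j+1}\sa X,\ \sbb^j\sa Y\rangle\Rightarrow^+\langle\omega Y,X\rangle,\qquad
\langle\sbb^{j}\sa X,\ \sbb^j\sa Y\rangle\Rightarrow^+\langle\omega X,Y\rangle.
\end{equation}
We call the former \emph{regular}.

\begin{lemma}\label{lem:mortal}
The combinator of Fig.~\ref{fig:five} is terminating if and only if the machine is
mortal. If the machine has a periodic run, then some automaton is both a TDA and a
TDA-S for the combinator.
\end{lemma}
\begin{proof}
Represent a configuration $(q,u,v)$ of an infinite run by
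$\langle\omega\code vZ,\ \sbb^q\code uZ\rangle$ with fifth argument $Z$, where $\omega$ is the
word of the instruction to be executed. A regular round leads to the
representation of the next configuration. We obtain calls $t_0,t_1,\dots$ such that
the contractum of $t_i$ contains $t_{i+1}$. So the combinator is not terminating.

If the run is periodic, there are finitely many distinct $t_i$. Take an automaton
with one state accepting all terms, one state for each proper subterm of a $t_i$
accepting just that value, and a final sink accepting the terms that contain some
$t_i$. The last set is closed under reduction. Contracting $t_i$ produces $t_{i+1}$,
and contracting another redex leaves a copy of $t_i$, because the rule is orthogonal
and non-erasing and $t_i$ has no other redex. The other sets are trivially closed.
Thus the automaton is a TDA and a TDA-S.

Conversely, suppose that the combinator is not terminating. By
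Lemma~\ref{lem:pure} there is a chain of pure calls. Define $\mu(Z)=0$,
$\mu(\sa t)=\mu(\sbb t)=\mu(t)$, and $\mu(Zt_1\dots t_m)=1+\sum_i\mu(t_i)$ for all other
values. The triple following $(x,y,z)$ consists of arguments of the head $y$ or $z$,
copies of $Z$, and at most one of $x$ and $\omega_ix$. So $\mu(x)+\mu(y)+\mu(z)$ never
increases, and it decreases unless that head has the form $\sa t$ or $\sbb t$. From
some point on, the chain therefore follows \eqref{eq:pure}, hence \eqref{eq:pair}.
Moves of the first kind shorten the pair, so there are infinitely many rounds.

Write a value as $\sbb^{j_1}\sa\cdots\sbb^{j_m}\sa\,t$ with $m$ maximal, and call
$j_1,\dots,j_m$ its \emph{gaps}. After a round the pair has the form
$\langle\omega X,Y\rangle$. The first gap of $\omega$ is odd, and the rest of $\omega$ only adds
even gaps to $X$ or increases its first gap by an even number. Hence the number of
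odd gaps in $X$ and $Y$ never increases. A round that is not regular consumes an
odd gap of $Y$. So eventually all rounds are regular.

From then on, each pair between rounds has the form $\langle\omega X,\sbb^qY\rangle$, where
$q$ is the target state of the previous instruction. If $\omega$ belongs to
$\delta(q_0,a_0)=(q',\gamma)$, the next round requires $Y=\sbb^j\sa Y'$ with
$q+j=q_0+a_0$, and it leads to $\langle\omega'Y',\ \sbb^{q'}\code\gamma X\rangle$. The number of
gaps of $X$ and $Y$ outside $\Gamma$ never increases, and it decreases if
$j\notin\Gamma$. So eventually $j\in\Gamma$ in every round, which forces
$(q,j)=(q_0,a_0)$. Let $u$ and $v$ be the longest words in $\Gamma^*$ with which the gap
sequences of $Y$ and $X$ begin. Then every further round is a step of the machine
on $(q,u,v)$, so the machine is not mortal.\qed
\end{proof}

\subsection{Applying to termination-disproving automata}

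\begin{lemma}\label{lem:check}
It is decidable whether a given tree automaton is a TDA-S for a given combinator.
The same holds for TDAs.
\end{lemma}
\begin{proof}
The normal forms are a recognizable set, so only the closure condition needs an
argument. Take a complete deterministic automaton whose state on a term determines
whether the term is normal and which sets $\mathcal{L}(A,q)$ contain it. Consider a
step $C[Zt_1\dots t_n]\to C[e(t_1,\dots,t_n)]$, which is innermost exactly when all
$t_i$ are normal. The states of both sides depend only on the states of the $t_i$
and on the map on states induced by the context $C$. The reachable states and the
maps induced by contexts form computable finite sets, so all cases can be
checked.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:five}]
The existence of a TDA-S is in $\Sigma^0_1$ by Lemma~\ref{lem:check}. A terminating
combinator has none, so Lemmas~\ref{lem:machine}(3) and~\ref{lem:mortal} reduce the
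halting problem to it. By K\"onig's lemma, termination says that every term has a
bound on the length of its reductions, which is a $\Pi^0_2$ statement. It is
$\Pi^0_2$-hard by Lemmas~\ref{lem:machine}(2) and~\ref{lem:mortal}.

A computable bound on the number of states would make the existence of a TDA-S
decidable. If all but finitely many non-terminating combinators of this class had
a TDA-S, then non-termination would be in $\Sigma^0_1$, although it is
$\Sigma^0_2$-complete.\qed
\end{proof}

The same proof applies to TDAs. For individual terms, automata fail already at
arity three.

\begin{corollary}
For the combinator of arity three in Theorem~\ref{thm:three}, the normalizing terms
are not a recognizable set, and infinitely many terms without a normal form are
accepted by no TDA and no TDA-S.
\end{corollary}
\begin{proof}
Recognizable sets are decidable. By Lemma~\ref{lem:check}, the terms accepted by
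some TDA or TDA-S form a recursively enumerable set of non-normalizing terms. The
set of all non-normalizing terms is not recursively enumerable.\qed
\end{proof}

\section{Concluding remark}

Three is the least arity at which a non-erasing combinator can have an undecidable
normalization problem. Waldmann's theorem therefore depends on the particular
right-hand side of $\cS$. At arity five, no algorithm can tell in general whether the
search for a termination-disproving automaton will succeed.

Our right-hand sides grow with the simulated machine, so the results say nothing
about short rules such as those of $\cS_3$ and $\cS_4$. They also do not decide
whether the arity in Theorem~\ref{thm:five} can be lowered to three or four, or
whether the combinator of Fig.~\ref{fig:three} has a decidable word problem.

\end{document}
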